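# A short proof of well-posedness and error estimations for reduced parametrized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we give a short proof of the main result of Bonnet-Weill, Ehrlacher and Nenna on reduced-order models for parametrized optimal transport. This result states that the reduced linear program has solutions, that it coincides with a semi-reduced program under a rank condition, and that its value satisfies two a posteriori error estimations. We obtain existence from one explicit transport plan, the equivalence from an equality of kernels, and both estimations from the semi-dual formula. Beyond elementary linear algebra, we only use the duality theorem of linear programming. The argument removes one of the two hypotheses of the existence result and divides the constant of the second estimation by at least four. A two-point example shows that our Lipschitz constant is optimal.

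## Notations

The following conventions hold in the whole paper.

- $\langle\cdot,\cdot\rangle$ is the entrywise scalar product of vectors or matrices. Inequalities between vectors or matrices are entrywise.
- $\|\cdot\|_1$ is the sum, and $\|\cdot\|_\infty$ the maximum, of the absolute values of the entries.
- $\mathbf 1$ is a vector of ones, whose size is given by the context.
- A *transport plan* between probability vectors $\mu$ and $\nu$ is a matrix $\Pi\ge0$ with $\Pi\mathbf 1=\mu$ and $\Pi^T\mathbf 1=\nu$.

## 1 Introduction

When an optimal transport problem has to be solved for many pairs of marginals, it is natural to solve it for a few of them and to combine these solutions to treat the others. One must then know that the smaller problem has a solution, and how far its value is from the true one. Bonnet-Weill, Ehrlacher and Nenna [3] answered both questions for marginals that are mixtures of fixed measures. Our aim is to simplify their proof. We first review the related literature, and then describe what changes.

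**Reduced Basis Methods.** These methods look for the solution of a parametrized problem among combinations of precomputed solutions, called snapshots, and certify the result by computable error bounds [11]. Inequality constraints were treated by Haasdonk, Salomon and Wohlmuth [10]. In parametric optimization, Filippi [9] and Bemporad and Filippi [2] obtain feasible approximate solutions by interpolating optimizers computed at the vertices of a simplex.

**Stability of the Optimal Transport cost.** The $c$-transform and the semi-dual formula are classical [13, 14]. It is also known that, for a bounded cost, the optimal value is Lipschitz in the marginals for the total variation distance. We know of two routes to this fact.

The dual route first finds optimal potentials in a class where both are controlled. Hundrieser, Staudt and Munk [12, Section 2] compare semi-dual values over such a class. Cheryala, Alaya and Bouzebda [6, Section 6.1] treat several marginals, using normalized conjugate potentials and centering functions at the midpoint of their range.

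The primal route repairs a plan whose marginals are wrong. It relies on the rounding algorithm of Altschuler, Weed and Rigollet [1, Lemma 7]; see also Chin and Schiffer [7, Proposition 3].

**Parametric Optimal Transport and Model Reduction.** The idea of coupling two mixtures by mixing couplings of their components appears in Chen, Georgiou and Tannenbaum [4], Chen and Tabak [5], and Delon and Desolneux [8]. The model of [3] allows further snapshots, and also confines the potentials to small subspaces. Its analysis is not stated there as a single theorem. It consists of four assertions, which we gather in Theorem 4.3:

- (A) the reduced model has solutions [3, Proposition 3.10];
- (B) it is equivalent to the semi-reduced model under a rank condition, which Gram–Schmidt bases satisfy [3, Proposition 3.13 and Corollary 3.18];
- (C) its error is bounded by means of $c$-transforms [3, Section 4.1];
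- (D) its error is bounded by means of continuity in the parameter [3, Proposition 2.8 and Section 4.2].

The proof in [3], the only one we know for the whole result, goes through twenty lemmas, propositions and corollaries.

**Contributions of this work.** We prove (A)–(D) without using any statement of [3]. There are three simplifications.

- (i) For (A), we write down one primal and one dual feasible point. This replaces the study of the parameter polytope and the compactness argument. It also shows that the reduced spaces need not contain constant vectors.
- (ii) For (B), we read the rank condition as an equality of kernels. The matrix factorization lemma and the induction on the Gram–Schmidt process disappear, and the generating measures may be linearly dependent.
- (iii) For (D), we move one marginal at a time in the semi-dual formula, which also gives (C). One potential then cancels, and the other is automatically controlled. We need neither a bounded pair of optimal potentials, as in [3, 6, 12], nor a rounding algorithm, as in [1, 7].

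The tools are standard, and our contribution is the shorter route. The product weights used for (A) already occur in [3, Lemma 3.7], where they serve to list extreme points. The comparison of semi-dual values and the centering used for (D) are as in [12] and [6]. The final deductions of Section 4 are essentially those of [3]. We do not discuss the empirical interpolation or the numerical experiments of [3].

**Outline.** Section 2 introduces the high-fidelity problem and proves that its value is Lipschitz. Section 3 treats existence and equivalence for the reduced model. Section 4 gives the error estimations and the main theorem, and Section 5 works out an example.

## 2 The high-fidelity Optimal Transport problem

### 2.1 Presentation of the problem

Fix a cost matrix $C\in\mathbb R_+^{\mathcal N_x\times\mathcal N_y}$ and probability vectors $\mu_1,\dots,\mu_{K_x}\in\mathbb R^{\mathcal N_x}$ and $\nu_1,\dots,\nu_{K_y}\in\mathbb R^{\mathcal N_y}$. Let $\mathcal A$ be the set of pairs $\alpha=(\alpha^x,\alpha^y)$ of probability vectors of sizes $K_x$ and $K_y$. For $\alpha\in\mathcal A$, put
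$$\mu(\alpha)=\sum_k\alpha^x_k\mu_k,\qquad \nu(\alpha)=\sum_l\alpha^y_l\nu_l .$$
The high-fidelity problem and its dual are
$$I(\alpha)=\min\{\langle\Pi,C\rangle:\ \Pi\ge0,\ \Pi\mathbf 1=\mu(\alpha),\ \Pi^T\mathbf 1=\nu(\alpha)\},\tag{$P_\alpha$}$$
$$J(\alpha)=\max\{\langle\varphi,\mu(\alpha)\rangle+\langle\psi,\nu(\alpha)\rangle:\ \varphi_i+\psi_j\le C_{ij}\ \text{for all }i,j\}.\tag{$D_\alpha$}$$
Like [3], we rely on linear programming duality.

**Theorem 2.1** ([15, Section 7.4]). *Let $G$ be a real matrix, and let $h,q$ be vectors. Suppose that the sets $\{p\ge0: Gp=h\}$ and $\{z: G^Tz\le q\}$ are both non-empty. Then $\langle q,p\rangle$ attains its minimum on the first, $\langle h,z\rangle$ attains its maximum on the second, and the two values are equal.*

The plan $\mu(\alpha)\nu(\alpha)^T$ is feasible for $(P_\alpha)$, and the pair $(0,0)$ is feasible for $(D_\alpha)$. Hence both problems have solutions, and $I=J$.

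### 2.2 Regularity of the optimal value with respect to $\alpha$

Define the transforms
$$\varphi^c_j=\min_i\,(C_{ij}-\varphi_i),\qquad \psi^{\bar c}_i=\min_j\,(C_{ij}-\psi_j).$$
The constraint of $(D_\alpha)$ says that $\psi\le\varphi^c$. Since $\nu(\alpha)\ge0$, we get the semi-dual formula
$$I(\alpha)=\max_{\varphi\in\mathbb R^{\mathcal N_x}}\ \langle\varphi,\mu(\alpha)\rangle+\langle\varphi^c,\nu(\alpha)\rangle.\tag{1}$$
The same formula holds with the two marginals exchanged and $\bar c$ in place of $c$.

**Proposition 2.2.** *For all $\alpha,\alpha'\in\mathcal A$,*
$$|I(\alpha)-I(\alpha')|\le\tfrac12\|C\|_\infty\|\alpha-\alpha'\|_1 .$$

*Proof.* Passing through $(\alpha^x,\alpha'^y)\in\mathcal A$ splits $\|\alpha-\alpha'\|_1$ into its two blocks, so it suffices to change one block. By symmetry, we may assume that $\alpha^x=\alpha'^x$ and $I(\alpha)\ge I(\alpha')$.

Let $\varphi$ attain the maximum in (1) at $\alpha$, and let $m=\max_i\varphi_i$. Since $0\le C_{ij}\le\|C\|_\infty$, every $\varphi^c_j$ lies in the interval $[-m,\ \|C\|_\infty-m]$. So does every average $\langle\varphi^c,\nu_l\rangle$. Call $\theta$ the midpoint of this interval. Testing (1) at $\alpha'$ with the same $\varphi$, and using $\sum_l(\alpha^y_l-\alpha'^y_l)=0$, we find
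$$I(\alpha)-I(\alpha')\le\langle\varphi^c,\nu(\alpha)-\nu(\alpha')\rangle=\sum_l(\alpha^y_l-\alpha'^y_l)\big(\langle\varphi^c,\nu_l\rangle-\theta\big)\le\tfrac12\|C\|_\infty\|\alpha^y-\alpha'^y\|_1 .\qquad\square$$

## 3 The reduced-order model and its dual

We recall the model of [3], prove that it has solutions, and compare it with the semi-reduced model.

### 3.1 Construction of the model

Let $W_1,\dots,W_R\in\mathbb R_+^{\mathcal N_x\times\mathcal N_y}$ be non-zero matrices, and let
$$\mathcal W_+=\Big\{\sum_rp_rW_r:\ p\in\mathbb R^R_+\Big\}.$$
We call $\mathcal W_+$ a *snapshot cone* if each $W_r$ solves $(P_{\alpha_r})$ for some $\alpha_r\in\mathcal A$.

Let $B_x$ and $B_y$ be the matrices whose $r$-th columns are $W_r\mathbf 1$ and $W_r^T\mathbf 1$. They are written $(\mathbf A\widehat{\mathbf W})_x$ and $(\mathbf A\widehat{\mathbf W})_y$ in [3]. Put $\hat c_r=\langle W_r,C\rangle\ge0$. Then $\sum_rp_rW_r$ has marginals $B_xp$ and $B_yp$, and cost $\langle\hat c,p\rangle$.

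Finally, let $U\in\mathbb R^{\mathcal N_x\times N}$ and $V\in\mathbb R^{\mathcal N_y\times M}$ be any matrices, with column spaces $\mathcal U$ and $\mathcal V$. The reduced model and its dual are
$$I_R(\alpha)=\inf\{\langle\hat c,p\rangle:\ p\ge0,\ U^TB_xp=U^T\mu(\alpha),\ V^TB_yp=V^T\nu(\alpha)\},\tag{$RP_\alpha$}$$
$$J_R(\alpha)=\sup\{\langle Ua,\mu(\alpha)\rangle+\langle Vb,\nu(\alpha)\rangle:\ B_x^TUa+B_y^TVb\le\hat c\}.\tag{$RD_\alpha$}$$
The semi-reduced model is the special case where $U$ and $V$ are identity matrices:
$$I_{R_P}(\alpha)=\inf\{\langle\hat c,p\rangle:\ p\ge0,\ B_xp=\mu(\alpha),\ B_yp=\nu(\alpha)\}.\tag{$R_PP_\alpha$}$$

Since $\hat c\ge0$, the pair $(a,b)=(0,0)$ is always feasible for $(RD_\alpha)$. Theorem 2.1 therefore gives
$$(RP_\alpha)\text{ feasible}\ \Longrightarrow\ (RP_\alpha)\text{ and }(RD_\alpha)\text{ have solutions, and }I_R(\alpha)=J_R(\alpha).\tag{2}$$

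### 3.2 Existence of solutions

**Proposition 3.1.** *Suppose that, for all $k$ and $l$, the cone $\mathcal W_+$ contains a transport plan $\Pi^{kl}$ between $\mu_k$ and $\nu_l$. Then, for all $U$, $V$ and $\alpha\in\mathcal A$, the problems $(R_PP_\alpha)$, $(RP_\alpha)$ and $(RD_\alpha)$ have solutions.*

*Proof.* The matrix $\sum_{k,l}\alpha^x_k\alpha^y_l\,\Pi^{kl}$ belongs to $\mathcal W_+$. Its marginals are
$$\sum_{k,l}\alpha^x_k\alpha^y_l\mu_k=\mu(\alpha)\qquad\text{and}\qquad\sum_{k,l}\alpha^x_k\alpha^y_l\nu_l=\nu(\alpha).$$
Thus $(RP_\alpha)$ is feasible for all $U$ and $V$, including the identity matrices, and (2) applies. $\square$

**Remark 3.2.** The existence result of [3] also assumes that $\mathbf 1$ is a column of $U$ or of $V$, in order to make the feasible set compact. We did not need this, but compactness is immediate. If $\mathbf 1\in\mathcal U$ or $\mathbf 1\in\mathcal V$, the constraints imply $\sum_rp_r\|W_r\|_1=1$, so the closed feasible set is bounded. This applies in particular to $(R_PP_\alpha)$.

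### 3.3 The choice of $\mathcal U$ and $\mathcal V$

The rank condition of [3] is
$$\operatorname{rank}(U^TB_x)=\operatorname{rank}B_x,\qquad\operatorname{rank}(V^TB_y)=\operatorname{rank}B_y .\tag{3}$$
We always have $\ker B_x\subset\ker U^TB_x$ and $\ker B_y\subset\ker V^TB_y$. By the rank–nullity theorem, (3) is therefore equivalent to
$$\ker U^TB_x=\ker B_x,\qquad\ker V^TB_y=\ker B_y .\tag{4}$$

**Proposition 3.3.** *If $(R_PP_\alpha)$ is feasible and (3) holds, then $(RP_\alpha)$ and $(R_PP_\alpha)$ have the same feasible set, and hence the same value.*

*Proof.* Let $s$ be feasible for $(R_PP_\alpha)$, and let $p\ge0$. Then $p$ is feasible for $(R_PP_\alpha)$ exactly when $p-s\in\ker B_x\cap\ker B_y$. It is feasible for $(RP_\alpha)$ exactly when $p-s\in\ker U^TB_x\cap\ker V^TB_y$. These conditions agree by (4). $\square$

The next statement shows how to meet the rank condition.

**Proposition 3.4.** *If $\mathcal W_+$ is a snapshot cone, $\mathcal U$ contains every $\mu_k$, and $\mathcal V$ contains every $\nu_l$, then (3) holds.*

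*Proof.* The columns $\mu(\alpha_r)$ of $B_x$ lie in $\mathcal U$. If $U^TB_xz=0$, then $B_xz\in\mathcal U\cap\mathcal U^\perp=\{0\}$. The same argument applies to $B_y$, which proves (4). $\square$

In particular, one may simply take $U=(\mu_1|\cdots|\mu_{K_x})$ and $V=(\nu_1|\cdots|\nu_{K_y})$.

## 4 A posteriori error estimations

We now compare $I_R(\alpha)$ with $I(\alpha)$. The first estimation tests (1) with a reduced potential. The second uses Proposition 2.2.

### 4.1 The estimation with $c$-transforms

**Proposition 4.1.** *Suppose that $(RP_\alpha)$ is feasible. Let $(a,b)$ be any solution of $(RD_\alpha)$, and put $\hat\varphi=Ua$ and $\hat\psi=Vb$. Then*
$$I_R(\alpha)-I(\alpha)\le\min\Big(\langle\hat\psi-\hat\varphi^c,\nu(\alpha)\rangle,\ \langle\hat\varphi-\hat\psi^{\bar c},\mu(\alpha)\rangle\Big).\tag{5}$$
*If $I_R(\alpha)=I_{R_P}(\alpha)$, the left-hand side is non-negative.*

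*Proof.* By (2) and (1),
$$I_R(\alpha)=\langle\hat\varphi,\mu(\alpha)\rangle+\langle\hat\psi,\nu(\alpha)\rangle,\qquad I(\alpha)\ge\langle\hat\varphi,\mu(\alpha)\rangle+\langle\hat\varphi^c,\nu(\alpha)\rangle .$$
Subtracting gives the first bound, and exchanging the marginals gives the second. Finally, $I_{R_P}(\alpha)\ge I(\alpha)$, because $(R_PP_\alpha)$ is the restriction of $(P_\alpha)$ to $\mathcal W_+$. $\square$

### 4.2 The estimation from continuity in $\alpha$

**Proposition 4.2.** *Suppose that $(RP_\alpha)$ is feasible. For every $\alpha'\in\mathcal A$,*
$$|I(\alpha)-I_R(\alpha)|\le|I(\alpha')-I_R(\alpha)|+\tfrac12\|C\|_\infty\|\alpha-\alpha'\|_1 .$$

*Proof.* Combine the triangle inequality with Proposition 2.2. $\square$

In practice, $\alpha'$ is taken in a training set on which $I$ is known.

### 4.3 The main theorem

It remains to read off the result of [3] from the propositions above.

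**Theorem 4.3** (Bonnet-Weill, Ehrlacher and Nenna). *Let $\alpha\in\mathcal A$.*

*(A) Suppose that $\mathcal W_+$ contains a solution of the high-fidelity problem at each extreme point of $\mathcal A$. Then $(R_PP_\alpha)$, $(RP_\alpha)$ and $(RD_\alpha)$ have solutions. If moreover $\mathbf 1$ is a column of $U$ or of $V$, the feasible set of $(RP_\alpha)$ is compact.*

*(B) If $(R_PP_\alpha)$ is feasible and (3) holds, then $I_R(\alpha)=I_{R_P}(\alpha)$ and the feasible set of $(RP_\alpha)$ is compact. For a snapshot cone, (3) holds when the columns of $U$ and $V$ are obtained from $(\mu_k)$ and $(\nu_l)$ by the Gram–Schmidt process.*

*(C) If $(RP_\alpha)$ is feasible and $I_R(\alpha)=I_{R_P}(\alpha)$, then $I_R(\alpha)\ge I(\alpha)$, and (5) holds for every solution of $(RD_\alpha)$.*

*(D) Let $L=\|C\|_\infty\big(2\max(K_x,K_y)+3\min(K_x,K_y)\big)$ and $\alpha'\in\mathcal A$. Then $|I(\alpha)-I(\alpha')|\le L\|\alpha-\alpha'\|_\infty$. If $(RP_\alpha)$ is feasible, then*
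$$|I(\alpha)-I_R(\alpha)|\le|I(\alpha')-I_R(\alpha)|+L\|\alpha-\alpha'\|_\infty .$$

*Proof.* (A) A pair $(e_k,f_l)$ of canonical basis vectors belongs to $\mathcal A$ and is a vertex of the cube $[0,1]^{K_x+K_y}\supset\mathcal A$. It is therefore an extreme point of $\mathcal A$. A solution at this point is a transport plan between $\mu_k$ and $\nu_l$, so Proposition 3.1 and Remark 3.2 apply.

(B) The first claim follows from Proposition 3.3 and Remark 3.2. The Gram–Schmidt recursion has the form $u_k=\mu_k-\sum_{z<k}t_{kz}u_z$, so $\mu_k\in\mathcal U$. Likewise $\nu_l\in\mathcal V$, and Proposition 3.4 applies.

(C) This is Proposition 4.1.

(D) Propositions 2.2 and 4.2 give both inequalities, even with $L/4$ in place of $L$, since
$$\tfrac12\|C\|_\infty\|\alpha-\alpha'\|_1\le\tfrac12\|C\|_\infty(K_x+K_y)\|\alpha-\alpha'\|_\infty\le\tfrac L4\|\alpha-\alpha'\|_\infty .\qquad\square$$

**Remark 4.4.** Our statement corrects three misprints of [3].

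- The dual $(RD_\alpha)$ is printed once with an infimum instead of a supremum.
- Proposition 2.8 has $\min(K_x+K_y)$ instead of $\min(K_x,K_y)$, which is the form used in its Section 4.2.
- The display that combines the two $c$-transform bounds reverses both differences. The signs in (5) are those of the two inequalities derived just before that display.

## 5 A two-point example

We end with a case where everything can be computed by hand. Index both marginals by $\{0,1\}$ and take $C_{ij}=ij$, so that $\|C\|_\infty=1$. Let $K_x=1$ and $K_y=2$, with
$$\mu_1=(\tfrac12,\tfrac12),\qquad\nu_1=(1,0),\qquad\nu_2=(0,1),\qquad\alpha^y=(1-t,t).$$
The cost of a plan is its entry $\Pi_{11}$, whose smallest possible value is $I(\alpha)=\max(0,t-\frac12)$.

**The Lipschitz constant.** For $t,t'\ge\frac12$, we have
$$|I(\alpha)-I(\alpha')|=|t-t'|=\tfrac12\|\alpha-\alpha'\|_1 .$$
The factor $\frac12$ in Proposition 2.2 thus cannot be lowered.

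**The estimation with $c$-transforms.** Take the snapshots at $t=0$ and $t=1$, with $U=(\mu_1)$ and $V=(\nu_1|\nu_2)$. Then $\hat c=(0,\frac12)$, the only feasible point is $p=(1-t,t)$, and $I_R(\alpha)=t/2$.

The potentials $\hat\varphi=(0,0)$ and $\hat\psi=(0,\frac12)$ are optimal for $(RD_\alpha)$. Their transforms are $\hat\varphi^c=(0,0)$ and $\hat\psi^{\bar c}=(-\frac12,0)$. Estimation (5) becomes
$$\tfrac12\min(t,1-t)\le\min\big(\tfrac t2,\tfrac14\big),$$
which is an equality for $t\le\frac12$. With the differences reversed, the right-hand side would be negative, which confirms the sign correction of Remark 4.4.
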